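\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Kinf}{\mathcal{K}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator{\KL}{KL}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\title{Optimal Individual Regret for Decentralised Bandits\\ with Minimal Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents who play the same multi-armed bandit and may gossip only at prescribed times $A_1<A_2<\cdots$. Newton, Ganesh and Reeve showed, for Bernoulli rewards and polynomially spaced times, that the total regret can match the Lai--Robbins bound. In their algorithm a single agent may bear all of it. We show that the optimal regret can be divided in any prescribed proportions, and in particular equally. This holds for arbitrary rewards in $[0,1]$, with one-bit messages, whenever $\log A_{j+1}/\log A_j\to1$, a condition which is necessary even with unrestricted broadcasts. For sparser schedules we prove a lower bound which depends on the network. It is attained on every fixed strongly connected network by exchanging arm ids, and under random gossip when $\log A_{j+1}/\log A_j$ has a limit greater than $2$.
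\end{abstract}

\section{Introduction}

A stochastic bandit problem consists of unknown distributions $\nu=(\nu_1,\dots,\nu_K)$ on $[0,1]$, called arms, with means $\mu_1,\dots,\mu_K$. A player repeatedly chooses an arm and is paid a sample from it. Write $\star$ for the best arm. Each play of arm $k$ adds $\Delta_k:=\mu_\star-\mu_k$ to the player's regret.

Suppose that $N$ agents face the same problem, and let $\Reg^n_T$ be the regret of agent $n$ after $T$ steps. The lower bound of Lai and Robbins \cite{LR}, in the form due to Burnetas and Katehakis \cite{BK}, applies however much the agents communicate. Every consistent algorithm satisfies
\begin{equation}\label{eq:LR}
\liminf_{T\to\infty}\frac{\sum_n\E[\Reg^n_T]}{\log T}\ \ge\ \rho(\nu):=\sum_{k\ne\star}\frac{\Delta_k}{\kappa_k},
\qquad \kappa_k:=\Kinf(\nu_k,\mu_\star).
\end{equation}
Here $\Kinf(\pi,u)$ is the infimum of $\KL(\pi,\pi')$ over distributions $\pi'$ on $[0,1]$ with mean greater than $u$. For Bernoulli arms, $\kappa_k=\KL(\mu_k,\mu_\star)$.

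In the gossip model of \cite{SGS,CSGS}, each agent hears one arm id from one random neighbour at each of the times $A_1<A_2<\cdots$. Newton, Ganesh and Reeve \cite{NGR} attained \eqref{eq:LR} in this model for Bernoulli arms when $A_j-A_{j-1}\asymp j^\theta$, which means about $T^{1/(1+\theta)}$ rounds of communication. They partition the arms among the agents, and each agent pays the terms of $\rho(\nu)$ belonging to its own arms. When one term dominates, the owner of that arm gains almost nothing from collaborating.

Other work uses stronger forms of communication. Lalitha and Goldsmith \cite{LG} attain \eqref{eq:LR} for Bernoulli arms by exchanging posteriors at every step. Wang \emph{et al.}\ \cite{DPE} attain it with finitely many messages in expectation, but these may be sent at any time, and a leader does the exploring. The algorithms of \cite{TCOM,DoE,BLM} exchange reward statistics and reduce every agent's regret by a factor of order $N$, without the optimal constant. The work closest to ours, after \cite{NGR}, is that of Liu, Chen and Zhang \cite{LCZ}, in which all agents pool their entire histories at the times $A_j$. They introduced the \emph{density} of the schedule,
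\[
\alpha:=\liminf_{j\to\infty}\frac{\log A_{j-1}}{\log A_j},
\]
and showed that the optimal total regret in their model is $N/(1+(N-1)\alpha)$ times the Lai--Robbins bound. In particular, \eqref{eq:LR} cannot be attained unless $\alpha=1$.

We ask what each individual agent can achieve when rewards are never shared and messages must travel through a network. We obtain the following answers.
\begin{itemize}
\item Whenever $\alpha=1$, one-bit gossip gives \emph{every} agent regret $(\rho(\nu)/N+o(1))\log T$, and any other division of \eqref{eq:LR} is possible too (Theorem \ref{thm:main}). Thus any number of bits growing faster than $\log\log T$ is enough. On the schedules of \cite{NGR} we reach the same conclusion with their messages, namely most played arms.
\item When $\alpha<1$, the constant of \cite{LCZ} is in general out of reach on a network. We prove a lower bound in which each agent's exploration is discounted by the time it takes to reach the others (Theorem \ref{thm:lower}).
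\item For schedules whose density exists as a limit, this bound describes exactly the achievable vectors of individual regrets on any fixed network. It is also attained under random gossip when $\alpha<1/2$ (Theorem \ref{thm:sparse}).
\end{itemize}

\section{Setting and algorithms}\label{sec:setting}

Let $N,K\ge2$. An \emph{instance} is a family $\nu$ with a unique best arm. The $s$th play of arm $k$ by agent $n$ pays $X^n_{k,s}\sim\nu_k$, and these rewards are independent. Let $\hat\nu^n_{k,s}$ be the empirical distribution of $X^n_{k,1},\dots,X^n_{k,s}$. Let $V^n_k(t)$ count the plays of $k$ by $n$ up to time $t$, so that $\Reg^n_T=\sum_k\Delta_kV^n_k(T)$. An algorithm is \emph{consistent} if $\E[\Reg^n_T]=o(T^a)$ for every agent, every instance and every $a>0$. The agents are not told $T$. If $\mu_\star=1$ then $\kappa_k=\infty$, and we read $1/\kappa_k$ as $0$.

Put $L_j:=\log A_j$ for $j\ge1$, and $A_j=L_j=0$ for $j\le0$. \emph{Phase} $j$ consists of the times $A_{j-1}<t\le A_j$. It is followed by \emph{round} $j$ of communication, in which all messages are sent simultaneously. We consider two patterns of contact.
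\begin{itemize}
\item Under \emph{gossip}, agent $n$ hears in round $j$ from one agent $Q^n_j\sim P(n,\cdot)$, where $P$ is a stochastic matrix. The $Q^n_j$ are independent of each other and of the rewards. We write $p_{\min}$ for the least positive entry of $P$.
\item On a \emph{fixed network}, each agent hears in every round from all of its in-neighbours in a directed graph.
\end{itemize}
The graph of $P$, or the fixed network, is always assumed to be strongly connected.

We shall need to know how old an agent's information is. Extend the contacts to rounds $j\le0$ by independent copies. Given $n$ and $j$, let $\mathcal C_0=\{n\}$, and let $\mathcal C_d$ consist of $\mathcal C_{d-1}$ and all agents from whom a member of $\mathcal C_{d-1}$ hears in round $j-d$. The \emph{age} of $m$ at $n$ is
\[
D_{nm}(j):=\min\{d\ge0: m\in\mathcal C_d\}.
\]
It is almost surely finite, and its law does not depend on $j$. The event $\{D_{nm}(j)=d\}$ depends only on the contacts in rounds $j-d,\dots,j-1$. On a fixed network, $D_{nm}$ is the distance from $m$ to $n$.

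In all of our algorithms, each agent applies the empirical KL-UCB rule of \cite{CGMMS} to its own rewards. At time $t$, agent $n$ plays an arm maximising
\begin{equation}\label{eq:index}
U^n_k(t):=\sup\big\{u\in(0,1): s\,\Kinf(\hat\nu^n_{k,s},u)\le h^n_k(t)\big\},\qquad s=V^n_k(t-1).
\end{equation}
Here $\sup\emptyset=0$, the index is $\infty$ if $s=0$, and all ties are broken by a fixed rule. A lone agent would use the \emph{level} $h^n_k(t)\approx\log t$. Messages serve only to set the levels, with the help of prescribed \emph{shares} $w^n_k\ge0$.

The first algorithm is a fractional version of those in \cite{CSGS,NGR}. It uses the messages and the update rule of \cite{NGR}, but lowers the level of an arm instead of discarding it.

\begin{alg}[Recommendations]\label{alg:rec}
Fix $W\ge1$ with $W\ge w^n_k$ for all $n,k$, and let $S^n_1=\emptyset$.
\begin{enumerate}
\item In phase $j$, set $h^n_k(t)=W\log t$ if $k\in S^n_j$, and $h^n_k(t)=w^n_k\log t$ otherwise.
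\item In round $j$, agent $n$ recommends $M^n_j$, the arm it played most in phase $j$.
\item The set $S^n_{j+1}$ consists of $M^n_j$ and the arms recommended to $n$ in round $j$.
\end{enumerate}
\end{alg}

When rounds are rare, an agent must be able to tell whether recent news from the others has actually reached it. The second algorithm therefore lowers a level only on receipt of such news.

\begin{alg}[One-bit gossip]\label{alg:bit}
Assume that $\sum_nw^n_k=1$ for each $k$. Group the rounds into blocks of $N-1$ consecutive rounds, and assign the blocks cyclically to the pairs $(m,k)\in[N]\times[K]$. Agent $n$ stores times $\tau^n_{m,k}$ for $m\neq n$, initially equal to $1$.
\begin{enumerate}
\item At time $t$, set $h^n_k(t)=\log t-\sum_{m\ne n}w^m_k\log\tau^n_{m,k}$.
\item Suppose that a block for $(m,k)$ has its first round at time $\tau$. Agent $m$ starts the block \emph{informed} if its most played arm over $(0,\tau]$ is not $k$. Nobody else starts informed.
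\item In each round of the block, informed agents send $1$ and the others send $0$. An agent $n\ne m$ who receives $1$ becomes informed and sets $\tau^n_{m,k}=\tau$.
\end{enumerate}
\end{alg}

Neither algorithm needs to know $P$ or the sender of a message. With equal shares, Algorithm \ref{alg:rec} does not even need the agents to have labels. A bit can be sent as an arm id, so both algorithms are admissible in the model of \cite{NGR}.

\section{Theoretical analysis and regret bound}\label{sec:main}

The following is our main result.

\begin{thm}\label{thm:main}
Consider gossip, with shares satisfying $\sum_nw^n_k=1$ for every arm $k$. Suppose that either
\begin{enumerate}
\item[(a)] $\log A_{j+1}/\log A_j\to1$, and the agents use Algorithm \ref{alg:bit}; or
\item[(b)] $C^{-1}j^\theta\le A_j-A_{j-1}\le Cj^\theta$ for some $C\ge1$, $\theta>0$ and all $j\geq1$, and the agents use Algorithm \ref{alg:rec} with $W=1$.
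\end{enumerate}
Then, for every instance and every agent $n$,
\[
\lim_{T\to\infty}\frac{\E[\Reg^n_T]}{\log T}=\sum_{k\ne\star}w^n_k\,\frac{\Delta_k}{\kappa_k}.
\]
\end{thm}

The bound of \cite[Theorem 3.1]{NGR} is the case of Bernoulli arms, polynomial phases and shares in $\{0,1\}$. The choice $w^n_k=1/N$ gives every agent the constant $\rho(\nu)/N$. By \eqref{eq:LR}, this is the least possible value for the worst-off agent. It can be smaller than the bound of \cite{NGR} by a factor of $N$, as happens when $K=2$.

The condition in (a) says that the gaps in the sequence $\log\log A_j$ tend to zero. To construct such a schedule, put $n_i$ equally spaced points $y$ in each interval $[i,i+1)$, where $n_i\to\infty$, and communicate at the times $\lceil\exp(e^y)\rceil$. If $g(T)/\log\log T\to\infty$ and $n_i$ grows slowly enough, there are at most $g(T)$ rounds up to time $T$ for all large $T$. A schedule with $O(\log\log T)$ rounds has $\alpha<1$, and so cannot attain \eqref{eq:LR}.

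We first sketch the proof. An agent using the level $w\log t$ neglects the best arm with probability roughly $t^{-w}$, which on its own is far too large. However, a mistaken report made at time $\tau$ requires its author to have had bad luck of probability roughly $\tau^{-w}$. The agents' rewards are independent, so these probabilities multiply. We arrange that an agent can neglect the best arm at time $t$ only if the product is of order $1/t$ or less. Multiplying independent evidence is a classical device in testing; see, for example, \cite{VW}. The difficulty here is that the agents' \emph{actions} are dependent. We avoid it by measuring each agent's luck with a single variable $Y^n$, which depends on its reward sequence and not on its actions.

We turn to the details. Up to and including Lemma \ref{lem:report}, the agents may follow \eqref{eq:index} with any levels satisfying $0\le h^n_k(t)\le W\log t$, where $W\ge1$ is a constant. We use the formula of Honda and Takemura \cite{HT} (see also \cite{GHMS}): for any distribution $\pi$ on $[0,1]$ and any $u\in(0,1)$,
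\begin{equation}\label{eq:dual}
\Kinf(\pi,u)=\max_{0\le\lambda\le1}\int\log\Big(1-\lambda+\lambda\,\frac{1-x}{1-u}\Big)\,\pi(dx).
\end{equation}
Fix an instance, and numbers $d_k\in(0,\kappa_k)$ for $k\ne\star$. The first lemma deals with the suboptimal arms.

\begin{lemma}\label{lem:B}
There is $u\in(0,\mu_\star)$ for which
\[
B:=\sup\big(\{0\}\cup\{s\ge1:\Kinf(\hat\nu^n_{k,s},u)<d_k\text{ for some }n\text{ and some }k\ne\star\}\big)
\]
has finite moments of all orders.
\end{lemma}
\begin{proof}
Let $\phi_k(\lambda,u)$ be the integral in \eqref{eq:dual} with $\pi=\nu_k$. It is concave in $\lambda$, zero at $\lambda=0$, and nondecreasing in $u$. If $\mu_\star<1$, it follows that $\phi_k(\lambda_k,\mu_\star)>d_k$ for some $\lambda_k<1$. If $\mu_\star=1$, take $\lambda_k=1/2$, so that $\phi_k(\lambda_k,u)\to\infty$ as $u\uparrow1$. In both cases monotone convergence gives $u\in(0,\mu_\star)$ with $\phi_k(\lambda_k,u)>d_k$ for all $k\ne\star$.

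By \eqref{eq:dual}, $\Kinf(\hat\nu^n_{k,s},u)$ is at least an average of $s$ bounded i.i.d.\ variables with mean $\phi_k(\lambda_k,u)$. Hoeffding's inequality and a union bound show that $B$ has an exponential tail.
\end{proof}

Fix this $u$, choose $v\in(u,\mu_\star)$, and define
\[
Y^n:=\sup_{s\ge1}\ s\,\Kinf(\hat\nu^n_{\star,s},v)\ \ge0.
\]
The variables $Y^1,\dots,Y^N,B$ are independent. The next proof uses an expansion familiar from universal portfolios \cite{CO}.

\begin{lemma}\label{lem:Y}
There is $p>1$ such that $\E[e^{pY^n}]<\infty$.
\end{lemma}
\begin{proof}
The variables $\xi_i=(1-X^n_{\star,i})/(1-v)$ are nonnegative, bounded and i.i.d., with mean less than $1$. Choose $p>1$ with $\E[\xi_1^p]<1$. For $0\le r\le s$, let $e_{s,r}$ be the average of $\prod_{i\in I}\xi_i$ over the $r$-element sets $I\subseteq[s]$. By \eqref{eq:dual},
\[
e^{s\Kinf(\hat\nu^n_{\star,s},v)}=\max_\lambda\prod_{i=1}^s(1-\lambda+\lambda\xi_i)
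=\max_\lambda\sum_{r=0}^s\binom sr\lambda^r(1-\lambda)^{s-r}e_{s,r}\le\max_{r\le s}e_{s,r}.
\]
By symmetry, $e_{s,r}$ is the conditional expectation of $\xi_1\cdots\xi_r$ given the multiset $\{\xi_1,\dots,\xi_s\}$ and $\xi_{s+1},\xi_{s+2},\dots$. These $\sigma$-fields decrease in $s$, so $(e_{s,r})_{s\ge r}$ is a reverse martingale. Doob's $L^p$ inequality gives
\[
\E[e^{pY^n}]\le\sum_{r\ge0}\E\Big[\sup_{s\ge r}e_{s,r}^p\Big]\le\Big(\frac p{p-1}\Big)^p\sum_{r\ge0}\E[\xi_1^p]^r<\infty.\qedhere
\]
\end{proof}

Call a time $t$ \emph{safe} for agent $n$ if $h^n_\star(t)\ge Y^n$, and \emph{unsafe} otherwise. Put $H^n_k(T):=\max_{t\le T}h^n_k(t)$.

\begin{lemma}\label{lem:plays}
Agent $n$ plays an arm $k\ne\star$ at no more than $1+B+H^n_k(T)/d_k$ safe times $t\le T$.
\end{lemma}
\begin{proof}
At a safe time, $U^n_\star(t)\ge v$. If $k$ is played then $U^n_k(t)\ge v>u$. Write $s=V^n_k(t-1)$. Since $\Kinf$ is nondecreasing in its second argument, either $s=0$ or $s\Kinf(\hat\nu^n_{k,s},u)\le H^n_k(T)$. Hence $s\le\max\{B,H^n_k(T)/d_k\}$. Different plays of $k$ have different values of $s$.
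\end{proof}

In particular, an agent makes at most
\[
F(\tau):=\sum_{k\ne\star}\Big(1+B+\frac{W\log\tau}{d_k}\Big)
\]
suboptimal plays at safe times up to $\tau$. Say that an algorithm is \emph{reliable} if, for every instance and every choice of $(d_k)$, $u$ and $v$ as above, each agent's expected number of unsafe times is finite.

\begin{cor}\label{cor:reliable}
A reliable algorithm is consistent, and almost surely each agent makes $O(\log\tau)$ suboptimal plays up to time $\tau$. Moreover, for $k\ne\star$,
\[
\limsup_{T\to\infty}\frac{\E[V^n_k(T)]}{\log T}\le\frac1{\kappa_k}\limsup_{T\to\infty}\frac{\E[H^n_k(T)]}{\log T}.
\]
\end{cor}
\begin{proof}
Add the number of unsafe times to the bound of Lemma \ref{lem:plays}. For the last claim, take expectations, let $T\to\infty$, and then let $d_k\uparrow\kappa_k$.
\end{proof}

To prove reliability we need to know what a mistaken report says about its author. Let $\sigma$ be the least positive integer such that $F(\tau)<\tau/8$ for all $\tau\ge\sigma$. It is a function of $B$, bounded by a constant multiple of $1+B$. Define
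\[
\Lambda^m:=Y^m+W\log(4\sigma),\qquad\Theta:=\exp\Big(\sum_{m}\Lambda^m\Big).
\]
Independence and Lemmas \ref{lem:B} and \ref{lem:Y} give
\begin{equation}\label{eq:Theta}
\E[\Theta^p]=\E\big[(4\sigma)^{pNW}\big]\prod_m\E\big[e^{pY^m}\big]<\infty.
\end{equation}

\begin{lemma}\label{lem:report}
The following holds on every sample path. Suppose that the most played arm of agent $m$ over $(\tau',\tau]$ is not $\star$, where $0\le\tau'\le\tau/4$. If a number $y$ satisfies $h^m_\star(t)\ge y-W\log(\tau/t)$ at all times $t\in(\tau/4,\tau]$, then $y\le\Lambda^m$.
\end{lemma}
\begin{proof}
If $\tau<\sigma$, then $y\le h^m_\star(\tau)\le W\log\sigma\le\Lambda^m$. Now let $\tau\ge\sigma$. If all times in $(\tau/4,\tau]$ were safe for $m$, it would make at most $\tau/4+F(\tau)<3\tau/8\le(\tau-\tau')/2$ suboptimal plays up to $\tau$. Its most played arm over $(\tau',\tau]$ would then be $\star$. So some $t\in(\tau/4,\tau]$ is unsafe, and $y-W\log4\le h^m_\star(t)<Y^m$.
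\end{proof}

Note that the lemma applies with $y=w\log\tau$ whenever $w\le W$ and $h^m_\star(t)\ge w\log t$ on $(\tau/4,\tau]$. We can now analyse the two algorithms.

\begin{lemma}\label{lem:bit}
In case (a) of Theorem \ref{thm:main}, the algorithm is reliable, and $\limsup_T\E[H^n_k(T)]/\log T\le w^n_k$ for $k\ne\star$.
\end{lemma}
\begin{proof}
Since the shares sum to one,
\begin{equation}\label{eq:level}
h^n_k(t)=w^n_k\log t+\sum_{m\ne n}w^m_k\log(t/\tau^n_{m,k})\in[w^n_k\log t,\ \log t],
\end{equation}
so we may take $W=1$. A stored time $\tau=\tau^n_{m,\star}$ either equals $1$, or is a time at which the most played arm of $m$ over $(0,\tau]$ was not $\star$. By Lemma \ref{lem:report}, $w^m_\star\log\tau^n_{m,\star}\le\Lambda^m$ in both cases. If $t$ is unsafe for $n$, it follows that
\[
\log t<Y^n+\sum_{m\ne n}\Lambda^m\le\log\Theta.
\]
Reliability now follows from \eqref{eq:Theta}.

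Fix $n$, an arm $k\ne\star$ and an integer $r\ge3$. For each $m\ne n$, fix a shortest path along which messages can pass from $m$ to $n$. Call a block for $(m,k)$ \emph{good} if, for each $i$, the $i$th contact on this path occurs in the $i$th round of the block. The blocks for $(m,k)$ are good independently, each with probability at least $p_{\min}^{N-1}$.

Let $I_i=(T^{(i-1)/r},T^{i/r}]$ for $2\le i\le r$. Since $L_{j+\ell}/L_j\to1$ for every fixed $\ell$, the number of rounds in $I_i$ tends to infinity with $T$. So does the number of complete blocks for $(m,k)$ in $I_i$. Thus, with probability tending to one, every $I_i$ contains a good block for $(m,k)$ for every $m\ne n$. By Corollary \ref{cor:reliable}, it also holds with probability tending to one that every agent's most played arm over $(0,\tau]$ is $\star$ for all $\tau>T^{1/r}$.

Suppose that both events occur. At a time $t\in I_{i+1}$ with $2\le i<r$, we have $\tau^n_{m,k}>T^{(i-1)/r}$, and so $\log(t/\tau^n_{m,k})\le(2/r)\log T$. The same bound is trivial for $t\le T^{2/r}$. By \eqref{eq:level}, $H^n_k(T)\le(w^n_k+2/r)\log T$. Since $H^n_k(T)\le\log T$ always, and $r$ is arbitrary, the claim follows.
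\end{proof}

The next proof adapts the spreading argument of \cite{CSGS,NGR}. There the rumour starts from the owner of the best arm. Here it starts from an agent whose share happens to be large enough to cover its bad luck.

\begin{lemma}\label{lem:rec}
The conclusions of Lemma \ref{lem:bit} also hold in case (b).
\end{lemma}
\begin{proof}
Let $T_0=\exp(\sum_mY^m)$, which is integrable. Since $\sum_m(Y^m-w^m_\star\log T_0)=0$, some agent $m_0$ has $Y^{m_0}\le w^{m_0}_\star\log T_0$. A time $t\ge T_0$ in phase $j$ is therefore safe for $m_0$. It is also safe for every agent $n$ with $\star\in S^n_j$, because $Y^n\le\log T_0$.

Let $J$ be the first phase such that $A_{J-1}\ge T_0$ and $A_j-A_{j-1}>2F(A_j)$ for all $j\ge J$. It is a function of the array $(X^n_{k,s})$. As $A_j\asymp j^{1+\theta}$, it is at most a constant multiple of $T_0^{1/(1+\theta)}+(1+B)^{1/\theta}$. Hence $\E[J^{1+\theta}]<\infty$.

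An agent who is safe throughout a phase $j\ge J$ recommends $\star$ in round $j$. So for $j\ge J$ the set $\mathcal I_j=\{n:M^n_j=\star\}$ contains $m_0$. Moreover, if $n\in\mathcal I_j$ or $Q^n_j\in\mathcal I_j$, then $n$ is safe throughout phase $j+1$ and belongs to $\mathcal I_{j+1}$. Condition on the reward array and on the contacts before round $j$, which together determine $\mathcal I_j$. If $\mathcal I_j\ne[N]$, strong connectivity shows that the set grows with probability at least $p_{\min}$.

Let $G\ge0$ be least with $\mathcal I_{J+G}=[N]$. Then $G$ is stochastically dominated by a sum of $N-1$ geometric variables with parameter $p_{\min}$. No time after $A_{J+G}$ is unsafe, and $\E[A_{J+G}]$ is at most a constant multiple of $\E[(J+G)^{1+\theta}]<\infty$. This proves reliability.

After time $A_{J+G}$ we have $S^n_j=\{\star\}$. Thus $H^n_k(T)\le\log A_{J+G}+w^n_k\log T$ for $k\ne\star$, which gives the second claim.
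\end{proof}

The last ingredient is a version of \eqref{eq:LR} which counts only the plays that an agent could have heard about. It allows messages of any size and either pattern of contact.

\begin{lemma}\label{lem:cone}
Let $j=j(T)$ be the phase containing $T$. For any consistent algorithm, any agent $n$ and any $k\ne\star$,
\[
\liminf_{T\to\infty}\frac1{\log T}\sum_m\E\big[V^m_k(T\wedge A_{j-D_{nm}(j)})\big]\ge\frac1{\kappa_k}.
\]
\end{lemma}
\begin{proof}
We may assume that $\kappa_k<\infty$. Form an instance $\nu'$ by replacing $\nu_k$ with some $\nu'_k$ of mean greater than $\mu_\star$, where $\KL(\nu_k,\nu'_k)<\infty$. Condition on the contacts and on any internal randomness, whose law is the same for both instances. Write $D_m=D_{nm}(j)$, and let $\mathcal P$ be the set of pairs $(m,t)$ with $1\le t\le T\wedge A_{j-D_m}$.

Suppose that $m$ hears from $l$ in round $j-d$, where $d>D_m$. Then $m\in\mathcal C_{d-1}$, so $D_l\le d$. By induction on time, the arm played at each point of $\mathcal P$ is therefore determined by the rewards at earlier points of $\mathcal P$.

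Let $\Prob$ and $\Prob'$ be the joint laws, under the two instances, of the contacts, the internal randomness and the rewards in $\mathcal P$. Revealing these rewards in time order, the chain rule for relative entropy gives
\[
\KL(\Prob,\Prob')=\KL(\nu_k,\nu'_k)\sum_m\E\big[V^m_k(T\wedge A_{j-D_m})\big].
\]
The event $E=\{V^n_k(T)>T/2\}$ is determined by these data. Consistency and Markov's inequality give $\Prob(E)+\Prob'(E^c)=o(T^{a-1})$ for all $a>0$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS} states that $\Prob(E)+\Prob'(E^c)\ge\frac12e^{-\KL(\Prob,\Prob')}$. Hence $\KL(\Prob,\Prob')\ge(1-o(1))\log T$, and we finish by optimising over $\nu'_k$.
\end{proof}

For Bernoulli arms one may take $\nu'_k$ to be Bernoulli, so consistency on Bernoulli instances is then enough. The lemma also recovers the lower bound of \cite{LCZ} in our setting. Indeed, $D_{nm}\ge1$ for $m\ne n$, so
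\[
\E[\Reg^n_{A_j}]+\sum_{m\ne n}\E[\Reg^m_{A_{j-1}}]\ge(\rho(\nu)-o(1))L_j.
\]
Summing over $n$, along a subsequence with $L_{j-1}/L_j\to\alpha$, gives
\[
\limsup_{T\to\infty}\frac{\sum_n\E[\Reg^n_T]}{\log T}\ge\frac{N\rho(\nu)}{1+(N-1)\alpha}.
\]
So the condition on the schedule in Theorem \ref{thm:main}(a) cannot be weakened.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $k\ne\star$. By Corollary \ref{cor:reliable} and Lemmas \ref{lem:bit} and \ref{lem:rec}, the algorithm is consistent and $\limsup_T\E[V^n_k(T)]/\log T\le w^n_k/\kappa_k$ for every $n$. These bounds sum to $1/\kappa_k$. Lemma \ref{lem:cone} gives $\liminf_T\sum_n\E[V^n_k(T)]/\log T\ge1/\kappa_k$. Hence $\E[V^n_k(T)]/\log T\to w^n_k/\kappa_k$ for every $n$. Multiply by $\Delta_k$ and sum over $k$.
\end{proof}

\section{Sparser schedules}\label{sec:sparse}

When $\alpha=1$, the network has no effect on the leading term of the regret. We now show how it enters when $\alpha<1$. Throughout this section we assume that $L_{j-1}/L_j\to\alpha$. Define $N\times N$ matrices $\Pi_d$ and $Z$ by
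\[
\Pi_d(n,m):=\Prob(D_{nm}=d),\qquad Z:=\sum_{d\ge0}\alpha^d\,\Pi_d,
\]
with $0^0=1$. Thus $Z_{nm}=\E[\alpha^{D_{nm}}]$, and $\Pi_0$ is the identity. We write $\one$ for the vector of ones, and compare vectors coordinatewise. Let
\[
\mathcal W:=\{w\in[0,\infty)^N:Zw\ge\one\}.
\]
An algorithm \emph{achieves} $w\in[0,\infty)^N$ on $\nu$ if $\limsup_T\E[\Reg^n_T]/\log T\le w_n\rho(\nu)$ for every $n$.

\begin{thm}\label{thm:lower}
Consider gossip or a fixed network, with messages of any size, and an instance with $\rho(\nu)>0$. If a consistent algorithm achieves $w$ on $\nu$, then $w\in\mathcal W$. Moreover, every consistent algorithm satisfies
\[
\limsup_{T\to\infty}\frac{\sum_n\E[\Reg^n_T]}{\log T}\ge\rho(\nu)\min_{w\in\mathcal W}\sum_nw_n.
\]
\end{thm}

\begin{thm}\label{thm:sparse}\leavevmode
\begin{enumerate}
\item[(a)] Consider a fixed network with $0<\alpha<1$, and let $w\in\mathcal W$. Algorithm \ref{alg:rec}, with $w^n_k=w_n$ and $W=\max\{\alpha^{-N},w_1,\dots,w_N\}$, achieves $w$ on every instance.
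\item[(b)] Consider gossip with $\alpha<1/2$. There are a vector $x\ge0$ with $Zx=\one$ and an algorithm which achieves $x$ on every instance. Its messages consist of at most $N$ triples, each made up of a round number, a real number and an arm id.
\end{enumerate}
\end{thm}

On a fixed network, $\mathcal W$ is therefore exactly the set of achievable vectors, and an arm id is as useful as an entire history. In (b), no agent's constant can be lowered without raising that of another. Indeed, if $w\le x$ and $Zw\ge\one$, then $0\le x-w\le Z(x-w)\le0$.

Suppose that the network, or $P$, is invariant under a transitive group of permutations of the agents. Then all rows and columns of $Z$ have a common sum $z$, and $\min_{\mathcal W}\sum_nw_n=N/z$. In the cases covered by Theorem \ref{thm:sparse}, the optimal total regret thus has the constant $N\rho(\nu)/z$. In other words, $z$ is the exact factor gained by collaborating. Here are three examples.
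\begin{center}
\begin{tabular}{lll}
Contacts & Gain $z$ & Range\\ \hline
Complete fixed network & $1+(N-1)\alpha$ & $0<\alpha<1$\\
Directed cycle & $1+\alpha+\dots+\alpha^{N-1}$ & $0<\alpha<1$\\
Uniform gossip on a triangle & $1+\alpha+3\alpha^2/(4-\alpha)$ & $0\le\alpha<1/2$
\end{tabular}
\end{center}
The first line is the constant of \cite{LCZ}, here attained with arm ids. The directed cycle is both a fixed network and a case of gossip.

Under any gossip matrix, $|\mathcal C_d\setminus\mathcal C_{d-1}|\le2^{d-1}$. For $\alpha<1/2$, the row sums of $Z$ are thus at most $(1-\alpha)/(1-2\alpha)$. By Theorem \ref{thm:lower}, the worst-off agent then gains at most this factor, \emph{however many agents there are}. With broadcasts, the gain is linear in $N$ for every $\alpha>0$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In both claims we may assume that the total expected regret is $O(\log T)$. Then the vectors $r_j=(\E[\Reg^m_{A_j}]/L_j)_{m\in[N]}$, $j\ge2$, are bounded. Put $r_j=0$ for $j\le1$.

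The count $V^m_k(A_{j-d})$ does not depend on the contacts in round $j-d$ or later, so it is independent of the event $\{D_{nm}(j)=d\}$. Apply Lemma \ref{lem:cone} at $T=A_j$, multiply by $\Delta_k$ and sum over $k$. This gives
\[
\sum_{d\ge0}\frac{L_{j-d}}{L_j}\,\Pi_d\,r_{j-d}\ge(\rho(\nu)-o(1))\one.
\]
The entries of $\sum_d\Pi_d$ equal $1$, and $L_{j-d}/L_j\in[0,1]$ tends to $\alpha^d$. By dominated convergence, we may replace $L_{j-d}/L_j$ by $\alpha^d$.

Now average over $j\le J$, and let $J\to\infty$ along a subsequence on which $J^{-1}\sum_{j\le J}r_j$ has a limit $\bar r$. For each fixed $d$, the average $J^{-1}\sum_{j\le J}r_{j-d}$ has the same limit. Hence $Z\bar r\ge\rho(\nu)\one$, that is, $\bar r/\rho(\nu)\in\mathcal W$. If the algorithm achieves $w$, then $w\ge\bar r/\rho(\nu)$, and so $w\in\mathcal W$. The second claim holds because $\sum_n\bar r_n\le\limsup_T\sum_n\E[\Reg^n_T]/\log T$.
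\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}(a)]
Since $\alpha<1$, we have $A_{i-1}\le A_i/4$ for all large $i$. Lemma \ref{lem:report} then applies to the recommendation $M^m_i$. Let $j$ be large, and suppose that a time $t$ in phase $j$ is unsafe for $n$. We claim that
\begin{equation}\label{eq:claim}
\log\Theta\ge(1-\epsilon_j)\log t
\end{equation}
for a deterministic sequence $\epsilon_j\to0$. There are two cases.

First suppose that $M^m_{j-D_{nm}}\ne\star$ for every $m\ne n$. Lemma \ref{lem:report} gives $w_mL_{j-D_{nm}}\le\Lambda^m$ for these $m$. Also $w_n\log t\le h^n_\star(t)<\Lambda^n$. Since $\log t\le L_j$,
\[
\log\Theta\ge\Big(\sum_mw_m\frac{L_{j-D_{nm}}}{L_j}\Big)\log t,
\]
and the sum in brackets tends to $(Zw)_n\ge1$.

Otherwise, choose $m\ne n$ with $M^m_{j-D_{nm}}=\star$ and with $d=D_{nm}$ as small as possible. Let $l$ follow $m$ on a shortest path to $n$, so that $D_{nl}=d-1$. Agent $l$ is recommended $\star$ in round $j-d$, and so $\star\in S^l_{j-d+1}$. If $l=n$, then $d=1$ and $W\log t=h^n_\star(t)<Y^n$. If $l\ne n$, then $M^l_{j-d+1}\ne\star$ by the choice of $d$, and Lemma \ref{lem:report} gives $WL_{j-d+1}\le\Lambda^l$. As $WL_{j-d+1}/L_j\to W\alpha^{d-1}\ge1$, we obtain \eqref{eq:claim} in either event.

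Beyond some deterministic phase, \eqref{eq:claim} implies $t\le\Theta^p$. By \eqref{eq:Theta}, the algorithm is reliable. Corollary \ref{cor:reliable} then shows that almost surely only $\star$ is recommended from some round on. For $k\ne\star$ it follows that $H^n_k(T)/\log T\to w_n$ almost surely. This ratio is at most $W$, so it also converges in mean, and Corollary \ref{cor:reliable} completes the proof.
\end{proof}

For part (b), each agent makes up the difference between $\log t$ and the exploration it has heard about. Put $i_{nm}(j):=j-D_{nm}(j)$. The definition of age gives
\begin{equation}\label{eq:merge}
i_{nm}(j)=\max\{i_{nm}(j-1),\,i_{qm}(j-1)\}\qquad\text{for }m\ne n,\text{ where }q=Q^n_{j-1}.
\end{equation}
Define \emph{budgets} by $b^n_j=0$ for $j\le0$ and, for $j\ge1$,
\begin{equation}\label{eq:budget}
b^n_j:=L_j-\Gamma^n_j,\qquad\Gamma^n_j:=\sum_{m\ne n}b^m_{i_{nm}(j)}.
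\end{equation}
The budget $b^n_j$ depends only on the contacts before round $j$.

Fix $a\in(\alpha,1/2)$. By ignoring finitely many rounds and renumbering, we may assume that $A_1\ge16$ and $L_{j-1}\le aL_j$ for all $j\ge1$. In particular, $A_{j-1}\le A_j/4$.

\begin{lemma}\label{lem:budget}
The sequences $b^n_j$ and $\Gamma^n_j$ are nonnegative and nondecreasing in $j$. Moreover, $\E[b^n_j]/L_j\to x_n$ for a vector $x\ge0$ with $Zx=\one$.
\end{lemma}
\begin{proof}
We have $\Gamma^n_1=0$ and $b^n_1=L_1\ge0$. Let $j\ge2$, and suppose that all budgets before phase $j$ are nonnegative. By \eqref{eq:merge} and \eqref{eq:budget},
\[
\Gamma^n_j\le\Gamma^n_{j-1}+\sum_mb^m_{i_{qm}(j-1)}=\Gamma^n_{j-1}+L_{j-1}.
\]
Hence $b^n_j\ge b^n_{j-1}+L_j-2L_{j-1}\ge b^n_{j-1}$. By induction, the budgets are nonnegative and nondecreasing. So is $\Gamma^n_j$, because $i_{nm}(j)$ is nondecreasing in $j$. In particular $0\le b^n_j\le L_j$. The only property of $(L_j)$ used so far is that $L_j\ge2L_{j-1}\ge0$.

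Let $\beta_j=(\E[b^n_j])_{n\in[N]}$. Since $b^m_{j-d}$ is independent of $\{D_{nm}(j)=d\}$, taking expectations in \eqref{eq:budget} gives
\begin{equation}\label{eq:renewal}
\sum_{d\ge0}\Pi_d\,\beta_{j-d}=L_j\one.
\end{equation}
As $\Pi_0$ is the identity, this linear recursion has the unique solution $\beta_j=\sum_{i\ge0}g_iL_{j-i}$, where the vectors $g_i$ depend only on $(\Pi_d)$.

To bound $g_i$, apply the first paragraph to the sequence $L'_j=2^{j-1}$, $j\ge1$. The corresponding means satisfy $0\le\beta'_j\le2^{j-1}\one$, and $g_i=\beta'_{i+1}-2\beta'_i$. Hence $\|g_i\|_\infty\le2^i$. Since $L_{j-i}/L_j\le a^i$ and $2a<1$, dominated convergence gives $\beta_j/L_j\to x:=\sum_ig_i\alpha^i$, and $x\ge0$. Dividing \eqref{eq:renewal} by $L_j$ and letting $j\to\infty$ yields $Zx=\one$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}(b)]
At the end of phase $i$, agent $m$ creates the triple $(i,b^m_i,M^m_i)$. Each agent keeps a table with the latest triple it has seen from every agent, itself included, and sends this table when contacted. By \eqref{eq:merge}, the entry for $m\ne n$ held by $n$ during phase $j$ has index $i_{nm}(j)$, and is absent if this index is not positive. So $n$ can compute $b^n_j$. In phase $j$ it uses the levels
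\[
h^n_k(t)=\Big(\log t-\sum_{m\ne n}b^m_{i_{nm}(j)}\,\ind\big\{M^m_{i_{nm}(j)}\ne k\big\}\Big)^+,
\]
where absent entries contribute zero. We may take $W=1$.

During phase $i$ we have $h^m_\star(t)\ge\log t-\Gamma^m_i=b^m_i-\log(A_i/t)$. Lemma \ref{lem:report} therefore gives $b^m_i\,\ind\{M^m_i\ne\star\}\le\Lambda^m$. As in Lemma \ref{lem:bit}, every unsafe time is less than $\Theta$, and the algorithm is reliable.

By Corollary \ref{cor:reliable}, almost surely $M^m_i=\star$ for all $m$ and all large $i$. Also $i_{nm}(j)\to\infty$ almost surely, since it is nondecreasing and tends to infinity in probability. Thus, for $k\ne\star$, we have $h^n_k(t)=(\log t-\Gamma^n_j)^+\le b^n_j$ at all times $t$ of phase $j$ beyond some finite random time $T_1$. As the budgets are nondecreasing, for $T$ in phase $j\ge2$ we get
\[
H^n_k(T)\le\log(T\wedge T_1)+\psi(\log T),\qquad\psi(y):=\max\{b^n_{j-1},\ y-\Gamma^n_j\}.
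\]
The function $\psi$ is convex. By Lemma \ref{lem:budget}, $\psi(L_{j-1})=b^n_{j-1}$ and $\psi(L_j)=b^n_j$. Writing $\log T=(1-\eta)L_{j-1}+\eta L_j$ with $\eta\in[0,1]$, we obtain
\[
\E[\psi(\log T)]\le(1-\eta)\E[b^n_{j-1}]+\eta\,\E[b^n_j]=(x_n+o(1))\log T.
\]
Finally, $\E[\log(T\wedge T_1)]=o(\log T)$ by bounded convergence. Corollary \ref{cor:reliable} shows that the algorithm achieves $x$.
\end{proof}

\section{Discussion}

We have shown that one-bit gossip attains the centralised regret bound on every schedule on which unrestricted communication attains it, and that the regret can be shared in any proportions. On sparser schedules the network matters, through the matrix $Z$. In each case the agents use their own rewards only, and coordinate how much they explore.

Several questions remain. Our results concern the leading term as $T\to\infty$. The additive constants which come from \eqref{eq:Theta} are exponential in $N$, and we have not tested the algorithms numerically. For random gossip with $1/2\le\alpha<1$ we have a lower bound but no matching algorithm, since the budgets in \eqref{eq:budget} may then decrease. We also do not know whether messages of bounded size suffice in Theorem \ref{thm:sparse}(b).

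\end{document}
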